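\documentclass[a4paper,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bsg}{\boldsymbol{g}}
\newcommand{\unu}{\underline{\nu}}
\newcommand{\umu}{\underline{\mu_1}}
\newcommand{\Hdiv}{H(\mathrm{div},Q)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A short proof of guaranteed lower bounds]
{A short proof of guaranteed lower bounds for time-periodic parabolic
optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of Wolfmayr's theorem on a computable, sharp
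lower bound (minorant) for the optimal cost of a time-periodic parabolic
control problem. The state equation is linear with bounded, uniformly positive,
time-independent coefficients, the control is distributed and unconstrained,
and the state is tracked in $L^2$. The bound follows from testing the state
equation twice, once with the approximate adjoint state and once with the state
error. This needs no optimality condition, auxiliary problem, fractional time
derivative or inf-sup estimate, and it improves the constants. Attainment of
the bound is proved together with the regularity that it requires.
For a desired gradient, the same argument applies after a necessary change of
two residuals. The supremum of that minorant is again the optimal cost, but it
need not be attained.
\end{abstract}

\maketitle

\section{Introduction}

In this work, we give a direct proof of the main theorem of Wolfmayr
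\cite[(33)--(35) and Theorem~2]{W20}. The theorem concerns unconstrained
distributed control of a linear, time-periodic parabolic equation with
time-independent coefficients and an $L^2$-tracking cost. It provides an
explicit functional of an approximate state $\eta$, an approximate adjoint
state $\zeta$ and two fluxes. This functional never exceeds the optimal cost,
and it equals the optimal cost at the exact solution.

The result belongs to the theory of functional a posteriori estimates, see
Repin \cite{Repin}, from which we take the use of free flux variables to bound
residuals. Upper bounds for cost functionals were obtained in \cite{GHR} for
elliptic problems. The time-periodic state equation and upper bounds for the
associated cost were treated in \cite{LRW15} and \cite{LRW16}, respectively.
The work closest to ours is \cite{W20}, which contains the only earlier proof
of the theorem known to us, together with its elliptic predecessor \cite{W16}.
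Both papers introduce the exact solution $p_\eta$ of an adjoint problem driven
by $\eta$, bound the cost in terms of $p_\eta$, and then remove $p_\eta$ by a
separate a posteriori estimate for $p_\eta-\zeta$. The periodic proof also uses
the optimality condition, a second auxiliary function $\tilde p_\eta$, and an
inf-sup estimate involving half time derivatives and conjugate Fourier series.
Mali \cite{Mali} derives a different lower bound without an adjoint state, for
symmetric elliptic equations with tracking in the energy norm.

Our proof keeps the quadratic term in the control, which \cite{W16,W20}
discard. Testing the state equation with $\zeta$ writes the cost of any control
as a computable quantity, plus two squares, plus the adjoint residual applied
to the state error. Testing with the state error shows that the square in the
control absorbs this last term, up to a computable remainder. So $p_\eta$,
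$\tilde p_\eta$ and all estimates for them drop out. The ingredients are
classical. Expanding a Lagrangian in terms of residuals underlies the dual
weighted residual method \cite{BKR} and reduced basis bounds for the cost
\cite{KG}. An approximate adjoint is combined with the energy equality in
\cite{SBHP} to bound linear outputs of elliptic equations. Our contribution is
to obtain the minorant of \cite{W20} from these ingredients in a few lines and
with smaller constants.

Section~\ref{sec:prelim} introduces the state equation and the two cost
functionals of \cite{W20}. Section~\ref{sec:I} proves the main theorem, as
Theorems~\ref{thm:bound} and~\ref{thm:sharp}, and deduces an error estimate.
Section~\ref{sec:II} treats the desired gradient, where the statement in
\cite{W20} has to be adjusted in two respects. Section~\ref{sec:concl}
contains concluding remarks.

\section{The state equation, the cost functionals and preliminary results}
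\label{sec:prelim}

Let $\Omega\subset\mathbb{R}^d$ be a bounded Lipschitz domain, $T>0$ and
$Q=\Omega\times(0,T)$. The state $y$ and the control $v\in L^2(Q)$ are related
by
\[
 \sigma\partial_t y-\nabla\cdot(\nu\nabla y)=v \ \text{ in } Q,\qquad
 y=0 \ \text{ on } \partial\Omega\times(0,T),\qquad y(0)=y(T).
\]
Throughout, $\sigma,\nu\in L^\infty(\Omega)$ satisfy
$\sigma\ge\underline\sigma>0$ and $\nu\ge\unu>0$, and $\lambda>0$ is the cost
parameter.

\subsection{Preliminaries}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of
scalar or vector-valued functions in $L^2(Q)$. The operators $\nabla$ and
$\nabla\cdot$ act in space. We use the spaces
\begin{align*}
 W=H^{1,1}_{0,per}(Q)&=\{z\in L^2(0,T;H^1_0(\Omega)):
   \partial_t z\in L^2(Q),\ z(0)=z(T)\},\\
 \Hdiv&=\{\btau\in[L^2(Q)]^d:\nabla\cdot\btau\in L^2(Q)\}.
\end{align*}
Friedrichs' inequality $\|z\|\le C_F\|\nabla z\|$ holds on $W$, which is a
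Hilbert space with norm $(\|\nabla z\|^2+\|\partial_t z\|^2)^{1/2}$.
Integration by parts gives
\begin{equation}\label{eq:parts}
 \ip{\sigma\partial_t y}{z}=-\ip{y}{\sigma\partial_t z},\qquad
 \ip{\nabla\cdot\btau}{z}=-\ip{\btau}{\nabla z}
 \qquad\forall\,y,z\in W,\ \btau\in\Hdiv.
\end{equation}
Hence the form
$a(y,z):=\ip{\sigma\partial_t y}{z}+\ip{\nu\nabla y}{\nabla z}$ satisfies
\begin{equation}\label{eq:coercive}
 a(z,z)\ge\unu\|\nabla z\|^2\qquad\forall\,z\in W.
\end{equation}
The state equation for $y\in W$ reads
\begin{equation}\label{eq:state}
 a(y,z)=\ip{v}{z}\qquad\forall\,z\in W.
\end{equation}

The following solvability result is standard, and we include the usual
Galerkin argument (cf.\ \cite{Lady}). It is not used in the proof of
Theorem~\ref{thm:bound}.

\begin{proposition}\label{prop:solv}
For each $v\in L^2(Q)$, equation \eqref{eq:state} has a unique solution
$y=y(v)\in W$, and $v\mapsto y(v)$ is linear and bounded. For each
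$f\in L^2(Q)$, there is a unique $p\in W$ with $a(z,p)=\ip{f}{z}$ for all
$z\in W$.
\end{proposition}

\begin{proof}
Let $P_N$ truncate Fourier series in time at degree $N$, and let $W_N=P_NW$.
Then $P_Nz\to z$ in $W$ for $z\in W$. On the closed subspace $W_N$ we have
$\|\partial_t z\|\le(2\pi N/T)\|z\|$, so $a$ is coercive there by
\eqref{eq:coercive}. The Lax--Milgram lemma gives $y_N\in W_N$ satisfying
\eqref{eq:state} for all $z\in W_N$. Take $z=y_N$ and $z=\partial_t y_N$.
Since $\ip{\nu\nabla y_N}{\nabla\partial_t y_N}=0$ by periodicity, we get
\[
 \unu\|\nabla y_N\|\le C_F\|v\|,\qquad
 \underline\sigma\|\partial_t y_N\|\le\|v\|.
\]
A subsequence converges weakly in $W$, and its limit solves \eqref{eq:state}
and obeys the same bounds. Uniqueness follows from \eqref{eq:coercive}.
The substitution $t\mapsto T-t$ turns the second problem into the first.
\end{proof}

\begin{remark}
In \cite{W20}, the state and adjoint equations are posed in the larger space
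$H^{1,1/2}_{0,per}(Q)$, with the continuous extension of $a$ from the dense
subspace $W$. The equations and \eqref{eq:coercive} extend by density. Thus
solutions are unique in that space too, and they are the ones in
Proposition~\ref{prop:solv}. Working in $W$ imposes no additional assumption.
\end{remark}

\subsection{Optimization problems I and II}

Given $y_d\in L^2(Q)$ and $\bsg_d\in[L^2(Q)]^d$, problems I and II are to
minimize, respectively,
\[
 \cJ(y,v)=\frac12\|y-y_d\|^2+\frac\lambda2\|v\|^2
 \qquad\text{and}\qquad
 \tilde\cJ(y,v)=\frac12\|\nabla y-\bsg_d\|^2+\frac\lambda2\|v\|^2
\]
subject to \eqref{eq:state}. After inserting $y=y(v)$, each is a continuous,
strongly convex quadratic functional on $L^2(Q)$. By the Riesz representation
theorem, they have unique minimizers $u$ and $\tilde u$, characterized by
\begin{align}
 \ip{y(u)-y_d}{y(v)}+\lambda\ip{u}{v}&=0
   \qquad\forall\,v\in L^2(Q),\label{eq:eulerI}\\
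 \ip{\nabla y(\tilde u)-\bsg_d}{\nabla y(v)}+\lambda\ip{\tilde u}{v}&=0
   \qquad\forall\,v\in L^2(Q).\label{eq:eulerII}
\end{align}

\section{Lower and two-sided bounds for optimization problem I}
\label{sec:I}

\subsection{The minorant for a desired state}

For arbitrary $\eta,\zeta\in W$ and $\btau,\brho\in\Hdiv$, define
\begin{align*}
 \cR_1&=\sigma\partial_t\eta-\nabla\cdot\btau+\lambda^{-1}\zeta, &
 \cR_2&=\btau-\nu\nabla\eta, &
 A&=C_F\|\cR_1\|+\|\cR_2\|,\\
 \cR_3&=\eta-y_d+\nabla\cdot\brho+\sigma\partial_t\zeta, &
 \cR_4&=\brho-\nu\nabla\zeta, &
 B&=C_F\|\cR_3\|+\|\cR_4\|,
\end{align*}
and
\[
 \cL=\frac12\|\eta-y_d\|^2-\frac1{2\lambda}\|\zeta\|^2-a(\eta,\zeta).
\]
In this notation, the minorant of \cite[(34)]{W20} is
\begin{equation}\label{eq:minorant}
 \cJ^\ominus(\eta,\zeta,\btau,\brho)
 =\cL-\frac{AB}{\umu}-\frac{C_F^2B^2}{\lambda\umu^2},
 \qquad \umu=\frac1{\sqrt2}\min\{\unu,\underline\sigma\}.
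\end{equation}

\begin{theorem}\label{thm:bound}
Let $y\in W$ and $v\in L^2(Q)$ satisfy \eqref{eq:state}. Then, for all
$\eta,\zeta\in W$ and $\btau,\brho\in\Hdiv$,
\begin{equation}\label{eq:main}
 \cJ(y,v)\ \ge\ \cL-\frac{AB}{\unu}-\frac{C_F^2B^2}{2\lambda\unu^2}
 \ \ge\ \cJ^\ominus(\eta,\zeta,\btau,\brho).
\end{equation}
\end{theorem}

\begin{proof}
Put $e=y-\eta$ and $w=v+\lambda^{-1}\zeta$. By \eqref{eq:parts},
\begin{align*}
 r&:=a(\eta,e)+\lambda^{-1}\ip{\zeta}{e}
   =\ip{\cR_1}{e}-\ip{\cR_2}{\nabla e},\\
 s&:=\ip{\eta-y_d}{e}-a(e,\zeta)
   =\ip{\cR_3}{e}+\ip{\cR_4}{\nabla e},
\end{align*}
so $|r|\le A\|\nabla e\|$ and $|s|\le B\|\nabla e\|$.

Testing \eqref{eq:state} with $\zeta$ gives
$\ip{v}{\zeta}=a(\eta,\zeta)+a(e,\zeta)$. Expanding the squares, we obtain
\begin{equation}\label{eq:identity}
\begin{aligned}
 \cJ(y,v)&=\frac12\|\eta-y_d\|^2+\ip{\eta-y_d}{e}+\frac12\|e\|^2
   +\frac\lambda2\|w\|^2-\frac1{2\lambda}\|\zeta\|^2-\ip{v}{\zeta}\\
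 &=\cL+\frac12\|e\|^2+\frac\lambda2\|w\|^2+s.
\end{aligned}
\end{equation}
Testing \eqref{eq:state} with $e$ gives $a(e,e)=\ip{w}{e}-r$. Hence, by
\eqref{eq:coercive},
\begin{equation}\label{eq:energy}
 \unu\|\nabla e\|\le C_F\|w\|+A.
\end{equation}
Combining the two and minimizing over the number $\|w\|$ yields
\[
 \cJ(y,v)-\cL\ \ge\ \frac\lambda2\|w\|^2-\frac{B}{\unu}\bigl(C_F\|w\|+A\bigr)
 \ \ge\ -\frac{C_F^2B^2}{2\lambda\unu^2}-\frac{AB}{\unu}.
\]
The second inequality in \eqref{eq:main} holds because $\umu<\unu$.
\end{proof}

As in \cite{W20}, sharpness follows by inserting the exact solution. The
relation $p=-\lambda u$ below is the classical optimality condition
\cite{Lions}.

\begin{theorem}\label{thm:sharp}
Let $u$ be the optimal control of problem I, $y=y(u)$ and $p=-\lambda u$.
Then $y,p\in W$ and $\nu\nabla y,\nu\nabla p\in\Hdiv$, and
\[
 \max_{\eta,\zeta\in W,\ \btau,\brho\in\Hdiv}
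 \cJ^\ominus(\eta,\zeta,\btau,\brho)
 =\cJ^\ominus(y,p,\nu\nabla y,\nu\nabla p)=\cJ(y,u).
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:solv}, there is $q\in W$ with
$a(z,q)=\ip{y-y_d}{z}$ for all $z\in W$. Taking $z=y(v)$ and using
\eqref{eq:eulerI} gives $\ip{v}{q}=-\lambda\ip{u}{v}$ for all $v$, so $q=p$.
The equations for $y$ and $p$ say that, as distributions,
\[
 \nabla\cdot(\nu\nabla y)=\sigma\partial_t y+\lambda^{-1}p,\qquad
 \nabla\cdot(\nu\nabla p)=y_d-y-\sigma\partial_t p.
\]
Thus both fluxes lie in $\Hdiv$ and all four residuals vanish at
$(y,p,\nu\nabla y,\nu\nabla p)$. There, $\cJ^\ominus=\cL=\cJ(y,u)$ by
\eqref{eq:identity} with $e=w=0$. By Theorem~\ref{thm:bound}, no value of
$\cJ^\ominus$ is larger.
\end{proof}

This completes the proof of the main theorem of \cite{W20}. The middle term of
\eqref{eq:main} is also a sharp minorant, and its constants do not depend on
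$\sigma$.

\subsection{Error bounds for the control and the state}

The relations \eqref{eq:identity} and \eqref{eq:energy} also bound the cost
from above, and hence bound the error. The equality in the next statement is
known, see \cite[Theorem~3]{W20}.

\begin{proposition}
Let $\eta,\zeta\in W$, $\btau,\brho\in\Hdiv$ and $v=-\lambda^{-1}\zeta$. Then
\[
 \frac12\|y(v)-y(u)\|^2+\frac\lambda2\|v-u\|^2
 =\cJ(y(v),v)-\cJ(y(u),u)
 \le\frac{2AB}{\unu}+\frac{C_F^2}{2\unu^2}\Bigl(A^2+\frac{B^2}{\lambda}\Bigr).
\]
\end{proposition}

\begin{proof}
The equality is \eqref{eq:identity} with $(y(u),p)$ in place of
$(\eta,\zeta)$, for which $s=0$. For the given $(\eta,\zeta)$ we have $w=0$,
so \eqref{eq:identity} and \eqref{eq:energy} yield
$\cJ(y(v),v)\le\cL+C_F^2A^2/(2\unu^2)+AB/\unu$. Now subtract the first lower
bound in \eqref{eq:main} for $\cJ(y(u),u)$.
\end{proof}

\section{Lower bounds for optimization problem II}
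\label{sec:II}

\subsection{The minorant for a desired gradient}

The misfit is now paired with $\nabla e$, so it moves from the third residual
to the fourth. We keep $A$ and set
\begin{gather*}
 \tilde\cR_3=\nabla\cdot\brho+\sigma\partial_t\zeta,\qquad
 \tilde\cR_4=\brho-\nu\nabla\zeta+\nabla\eta-\bsg_d,\qquad
 \tilde B=C_F\|\tilde\cR_3\|+\|\tilde\cR_4\|,\\
 \tilde\cL=\frac12\|\nabla\eta-\bsg_d\|^2-\frac1{2\lambda}\|\zeta\|^2
   -a(\eta,\zeta).
\end{gather*}
Define $\tilde\cJ^\ominus$ by \eqref{eq:minorant} with $\tilde\cL,\tilde B$ in
place of $\cL,B$.

\begin{theorem}\label{thm:II}
Theorem~\ref{thm:bound} holds with
$\tilde\cJ,\tilde\cL,\tilde B,\tilde\cJ^\ominus$ in place of
$\cJ,\cL,B,\cJ^\ominus$. Moreover,
\[
 \sup_{\eta,\zeta\in W,\ \btau,\brho\in\Hdiv}
 \tilde\cJ^\ominus(\eta,\zeta,\btau,\brho)=\tilde\cJ(y(\tilde u),\tilde u),
\]
and the supremum is attained if and only if $\tilde u\in W$.
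\end{theorem}

\begin{proof}
With $e$ and $w$ as before, \eqref{eq:identity} becomes
\begin{equation}\label{eq:identityII}
 \tilde\cJ(y,v)=\tilde\cL+\frac12\|\nabla e\|^2+\frac\lambda2\|w\|^2+\tilde s,
\end{equation}
where $\tilde s=\ip{\nabla\eta-\bsg_d}{\nabla e}-a(e,\zeta)
=\ip{\tilde\cR_3}{e}+\ip{\tilde\cR_4}{\nabla e}$. Thus
$|\tilde s|\le\tilde B\|\nabla e\|$. Estimate \eqref{eq:energy} is unchanged,
and the lower bounds follow as before.

For the supremum, let $u_N=P_N\tilde u$, $y_N=y(u_N)$ and $\bsg_N=P_N\bsg_d$.
Since the coefficients do not depend on time, $a(P_Nq,z)=a(q,P_Nz)$ on $W$,
and hence $y(P_Nv)=P_Ny(v)$. The Lax--Milgram lemma gives $p_N\in W_N$ with
\begin{equation}\label{eq:adjointN}
 a(z,p_N)=\ip{\nabla y_N-\bsg_N}{\nabla z}
\end{equation}
for all $z\in W_N$. Neither side changes when $z$ is replaced by $P_Nz$, so
\eqref{eq:adjointN} holds for all $z\in W$. Taking $z=y(v)$ and using
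\eqref{eq:eulerII}, we find
\[
 \ip{v}{p_N}=\ip{\nabla y(\tilde u)-\bsg_d}{\nabla y(P_Nv)}
 =-\lambda\ip{u_N}{v}\qquad\forall\,v\in L^2(Q),
\]
so $p_N=-\lambda u_N$. Choose
\[
 \eta=y_N,\qquad\zeta=p_N,\qquad\btau=\nu\nabla y_N,\qquad
 \brho=\nu\nabla p_N-\nabla y_N+\bsg_N.
\]
By \eqref{eq:state} and \eqref{eq:adjointN}, both fluxes lie in $\Hdiv$, the
residuals $\cR_1,\cR_2,\tilde\cR_3$ vanish, and
$\tilde\cR_4=\bsg_N-\bsg_d\to0$ in $L^2$. Also
$\tilde\cL=\tilde\cJ(y_N,u_N)\ge\tilde\cJ(y(\tilde u),\tilde u)$ by
\eqref{eq:identityII}. This identifies the supremum.

If $\tilde u\in W$, then $p_N\to-\lambda\tilde u$ in $W$ and we can pass to the
limit in \eqref{eq:adjointN}. The same choice without truncation then makes all
residuals vanish and attains the supremum. Conversely, suppose that it is
attained. Then the two lower bounds coincide, which forces $\tilde B=0$ because
$\umu<\unu$. So $\tilde\cL$ is the optimal cost, and \eqref{eq:identityII} with
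$v=\tilde u$ gives $w=0$. Thus $\tilde u=-\lambda^{-1}\zeta\in W$.
\end{proof}

\subsection{Two examples}

In \cite[Section~4.2]{W20}, the minorant for problem II is written with
$\cR_3$ and $\cR_4$ without redefining them, and its supremum is described as
attained. The following examples show that Theorem~\ref{thm:II} has to differ
on both points. In both, $\Omega=(0,\pi)$, $T=2\pi$ and $\sigma=\nu=\lambda=1$.

\subsubsection{The residuals must be changed}
Let $y_d=\sin 2x$ and $\bsg_d=\partial_xy_d$. For $\eta=y_d/17$,
$\zeta=-4y_d/17$, $\btau=\partial_x\eta$ and $\brho=\partial_x\zeta$, all of
$\cR_1,\dots,\cR_4$ vanish. The unchanged residuals would therefore give the
lower bound $\tilde\cL=\frac{520}{289}\|y_d\|^2$. But the pair
$(y_d/5,4y_d/5)$ satisfies \eqref{eq:state} and has the smaller cost
$\tilde\cJ=\frac85\|y_d\|^2$.

\subsubsection{The supremum need not be attained}
Let
\[
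 \varphi=\sum_{j\ge1}j^{-2}\sin(jx)\cos(j^2t),\qquad
 h=\sum_{j\ge1}j^{-1}\cos(jx)\sin(j^2t).
\]
Then $\varphi,\partial_x\varphi,h\in L^2(Q)$, but
$\partial_t\varphi\notin L^2(Q)$. Since $\partial_tP_N\varphi=\partial_xP_Nh$,
\eqref{eq:parts} gives
$a(z,P_N\varphi)=\ip{\partial_xz}{P_N(\partial_x\varphi+h)}$ for $z\in W$.
Taking $z=y(v)$ and letting $N\to\infty$, we get
$\ip{v}{\varphi}=\ip{\partial_xy(v)}{\partial_x\varphi+h}$. For the target
$\bsg_d=\partial_xy(\varphi)+\partial_x\varphi+h$, condition
\eqref{eq:eulerII} therefore shows that $\tilde u=\varphi\notin W$.

\section{Conclusions and outlook}
\label{sec:concl}

The minorant of \cite{W20} for a desired state follows from the identity
\eqref{eq:identity} and the energy estimate \eqref{eq:energy}. An adjoint
equation has to be solved only to show that the bound is sharp. In the proof of
the bound, the time derivative enters only through its skew-symmetry in
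\eqref{eq:parts}. It would therefore be natural to try the same two test
functions for other state operators with a coercive symmetric part.

\end{document}
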